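# Sharp rates for simulated annealing in large volume: the Huse–Fisher law for random field Ising models with exponential decay of correlations

Claude

*Autonomous unpublished manuscript*

We run single spin flip simulated annealing for $t$ sweeps, from a uniform start, on the random field Ising model on a torus of dimension $d\ge2$ with $N$ sites. The field has a bounded, positive, continuous density with an exponential moment. We assume that the influence of the boundary on the ground state decays exponentially. This holds in the plane for a centred Gaussian field of any variance, and in every dimension at strong disorder.

When $t\to\infty$ and $N/\ln t\to\infty$, the least residual energy per site over all nonincreasing temperature schedules is equivalent, in probability, to $\kappa_1/(\ln t)^2$. This is the inverse square law of Huse and Fisher, with its *exact constant*. The least proportion of wrong spins is equivalent to $\kappa_2/\ln t$. If independent runs are repeated until one ends at the exact minimum, the best expected time is $\exp((2\sqrt{\kappa_3}+o(1))\sqrt N)$. The three constants are moments of one measure, which describes the droplets that can be flipped at no cost.

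*One exponential triangular schedule*, depending on $t$ alone, attains all three constants. The best constant temperature misses them by an unbounded factor. So does every schedule that ignores the horizon, along a sequence of horizons.

**Contents**

Introduction
1. Earlier work
2. A large volume point of view
3. The model and the results
4. Estimates for one box
5. Soft droplets
6. A bound for every cooling schedule
7. Optimality of exponential schedules
8. The probability of the exact minimum
9. Restarts, constant temperatures and nontriangular schedules

Conclusion

## Introduction

Most of the theory of simulated annealing keeps the state space fixed and lets the number of steps grow. In that setting Catoni [3] found the best rate of convergence. He also showed that exponential schedules, tuned to the simulation time, reach it in the sense of logarithmic equivalents.

The algorithm is used in another setting. The energy depends on a very large number of variables, and the run stops long before the minimum has become likely. One then wants to know the excess of energy per variable, called the residual energy, and the number of restarts needed to find the minimum.

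We answer these questions for the random field Ising model, under exponential decay of correlations at zero temperature. The answers are equivalents with exact constants, optimized over all cooling schedules. The model is a standard test for annealing, because a minimum cut algorithm computes its ground state, so that the error can be measured [18]. The same form of energy occurs in the restoration of binary images [8].

## 1. Earlier work

Three lines of work lead to our problem.

1. On a fixed finite landscape, Hajek [9] characterized the convergent schedules, and Holley and Stroock [10] introduced Dirichlet form methods. Catoni [3] proved that the least failure probability after $n$ steps has order $n^{-1/\mathsf D}$. Here the *difficulty* $\mathsf D$ is the largest ratio of depth to energy among the wells that contain no global minimum. Trouvé [19] extended this to generalized annealing, and Cot and Catoni [4] treated piecewise constant schedules. The multiplicative constants in these results depend on the state space, so they give nothing when the volume grows at fixed time per site. For a growing problem, Wegener [20] proved that annealing beats every constant temperature on certain spanning tree instances.

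2. Huse and Fisher [11] obtained a residual energy of order $(\ln t)^{-2}$ for an assembly of independent two-level systems with continuously distributed gaps. They argued that disordered magnets do no better, and that a random field magnet cooled into its ordered phase does worse. The two-level picture used below is theirs. Its thermodynamics was developed in [2, 13]. The simulations of Sarjala, Petäjä and Alava [18] in two dimensions give effective exponents between 2 and 3, which they expect to tend to 2. We know of no published proof of the law for an interacting system.

3. Ding and Xia [6] and Aizenman, Harel and Peled [1] proved exponential decay of correlations for the planar Gaussian random field Ising model. El Alaoui, Eldan, Gheissari and Piana [7] deduced relaxation estimates for the dynamics from such decay. Their temperature is fixed, whereas ours must go to zero like $1/\ln t$.

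## 2. A large volume point of view

Consider a set of spins whose reversal raises the ground state energy by $u$ and requires crossing a barrier $B$. In the language of [3] it has difficulty $B/u$, and it should be found reversed with probability of order $t^{-u/B}$. A large sample contains such droplets with every small value of $u$. Those that matter have $u$ of order $1/\ln t$. For them the order of magnitude says nothing, and we need the value $1/(1+t^{u/B})$. The sample also contains arbitrarily high barriers. A good schedule must therefore be good for all local landscapes at once, which is the robustness that [3] found in exponential schedules.

Three difficulties separate this picture from a proof.

First, an arbitrary schedule need not bring the system to a state in which the droplets are well defined. We show that a schedule which fails to do so leaves a positive density of deep traps occupied.

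Second, a droplet interacts with its surroundings during the whole run. Comparison with finite boxes gives its law up to $o(1)$. This is too rough for the energy, since a partly reversed droplet costs order $1$ and a fully reversed one costs order $1/\ln t$. We use the comparison to bound the *entropy* at each temperature, and recover the energy from the decrease of free energy. The resulting inequality is asymptotically an equality. Inequalities of this kind between entropy and heat appear in Langer and Sethna [13].

Third, reaching the exact minimum is a joint event for all the droplets. By time reversal, we bound its probability in terms of the mean energy of the system *heated* from its ground state. That quantity can be estimated one droplet at a time.

After stating the results, we give the estimates for one box and the geometry of droplets. We then prove the bound valid for every schedule, and show that the exponential schedule reaches it.

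## 3. The model and the results

Let $d\ge2$, $V=(\mathbb Z/M\mathbb Z)^d$ and $N=M^d$. The energy of $\sigma\in\{0,1\}^V$ is

$$U(\sigma)=\sum_{x\sim y}|\sigma_x-\sigma_y|-\sum_x h_x\sigma_x,\tag{1}$$

where the first sum runs over nearest neighbour edges. In the variables $2\sigma_x-1$ this is half the usual Hamiltonian, up to a constant. We write $\mathbb P,\mathbb E$ for the law of the field $h$, and $P,E$ for the law of the algorithm given $h$.

We use the sup distance $|x-y|$. The box of radius $\ell$ and centre $x$ is $\Lambda_\ell(x)$, and $\partial A$ is the outer boundary of $A$. A *domain* is either the torus or a box with prescribed spins on its outer boundary. A minimizer of the energy of a domain is its *ground state*. The ground state of the torus is $g$.

We assume throughout:

**(A1)** The $h_x$ are independent, with a common density $\rho$ that is bounded, continuous and everywhere positive, and $\mathbb E e^{c|h_0|}<\infty$ for some $c>0$.

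**(A2)** The ground states of $\Lambda_\ell(0)$ with boundary conditions $0$ and $1$ differ at the origin with probability at most $Ce^{-c\ell}$, for some $C,c>0$.

By (A1), almost surely, distinct configurations of a domain have distinct energies. Theorem 2.1 of [6] states (A2) for $d=2$ and a centred Gaussian field of any positive variance. In any dimension, (A2) holds when $\mathbb P(|h_0|\le 2d)<1/(2d)$. Indeed, a disagreement at the origin must be joined to the boundary by a path of disagreements, and $|h_x|\le2d$ along this path.

A *cooling schedule* of length $s$ is a nondecreasing right-continuous function $\beta:[0,s]\to[0,\infty)$, the inverse temperature. The annealing process $X$ starts from the uniform law. At time $\tau$, each spin flips at rate $e^{-\beta_\tau(\text{increase of }U)^+}$. One unit of time is thus one sweep.

Given a horizon $t$, put $\lambda=\ln t$. For a schedule of length $s\le t$, our three measures of error are

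$$R_1=\frac{\lambda^2}{N}E[U(X_s)-U(g)],\quad R_2=\frac{\lambda}{N}E\,\#\{x:X_s(x)\ne g_x\},\quad R_3=-\frac{\lambda}{N}\ln P(X_s=g).\tag{2}$$

The *exponential schedule* of length $t$ has $m=\lceil\lambda\rceil$ stages of equal duration. The temperature of stage $k$ is

$$T_k=\chi^{-k},\qquad \chi=\lambda^{2/m},\qquad 1\le k\le m.\tag{3}$$

We now define the constants. A *path* is a sequence of configurations in which at most one spin changes at each step. The *height* between two configurations is the minimum, over the paths joining them, of the largest energy on the path.

For a site $x$ of a domain, let $g^{x,0}$ and $g^{x,1}$ minimize $U$ under the constraints $\sigma_x=0$ and $\sigma_x=1$. Define the *threshold* $\theta_x$, the *gap* $u_x$ and the *droplet* $D_x$ by

$$U(g^{x,1})-U(g^{x,0})=\theta_x-h_x,\qquad u_x=|h_x-\theta_x|,\qquad D_x=\{y:g^{x,0}_y\ne g^{x,1}_y\}.\tag{4}$$

Gap and droplet are the analogues of the flexibility and the critical droplet of Newman and Stein [16]. When $h_x$ is replaced by $\theta_x$, the two configurations have the same energy. The *barrier* $B_x$ is then the height between them minus this energy. None of $\theta_x,D_x,B_x$ depends on $h_x$.

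We shall see that $(\theta_0,D_0,B_0)$ stabilizes at a value $(\theta,D,B)$ as the domain increases to $\mathbb Z^d$. Write $\min D$ for the lexicographically first site of $D$, and define a finite measure $\nu$ by

$$\int F\,d\nu=2\,\mathbb E\big[\rho(\theta)F(B,D)\,;\ \min D=0\big].\tag{5}$$

It counts droplets per site and per unit of gap, at gap zero. Put

$$\kappa_1=\frac{\pi^2}{12}\int B^2\,d\nu,\qquad \kappa_2=\ln2\int |D|\,B\,d\nu,\qquad \kappa_3=\frac{\pi^2}{12}\int B\,d\nu.\tag{6}$$

**THEOREM 3.1.** *Assume (A1) and (A2), and let $i\in\{1,2,3\}$. Then $0<\kappa_i<\infty$. Let $t\to\infty$ and $N/\ln t\to\infty$. If $i=3$, assume also that $N$ is bounded by a power of $\ln t$. Then both of the following quantities converge to $\kappa_i$ in $\mathbb P$-probability:*

*(a) the infimum of $R_i$ over all cooling schedules of length at most $t$;*

*(b) the value of $R_i$ for the exponential schedule of length $t$.*

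The infimum is taken for the given field, so knowing the instance does not help in choosing the schedule. For $i=1,2$ the volume may be arbitrarily large compared with $t$.

The usual benchmark for annealing with restarts [17] is the *time to solution*

$$\mathcal T=\inf\frac{1+s}{P(X_s=g)}.\tag{7}$$

The infimum is over all lengths $s$ and all cooling schedules of that length. Each restart is charged one sweep.

**THEOREM 3.2.** *Assume (A1) and (A2). As $N\to\infty$, $N^{-1/2}\ln\mathcal T\to2\sqrt{\kappa_3}$ in probability. The exponential schedule of length $e^{\sqrt{\kappa_3N}}$ attains this limit.*

**THEOREM 3.3.** *Assume (A1) and (A2), and let $i\in\{1,2,3\}$.*

*(a) If $t\to\infty$ and $N/\ln t\to\infty$, the infimum of $R_i$ over constant schedules of length at most $t$ tends to infinity in probability.*

*(b) Let $\alpha>0$. With $\mathbb P$-probability tending to one as $N\to\infty$, at every constant temperature, the probability that $X$ visits $g$ before time $e^{\alpha\sqrt N}$ is at most $e^{-\alpha\sqrt N}$.*

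*(c) For every fixed cooling schedule on $[0,\infty)$, stopped at time $t$, there is a sequence of horizons $t\to\infty$ along which $R_i\to\infty$ in probability whenever $N/\ln t\to\infty$.*

We shall use two classical monotonicity properties. The first is

$$U(\sigma\vee\sigma')+U(\sigma\wedge\sigma')\le U(\sigma)+U(\sigma').\tag{8}$$

It implies that minimizers increase with the prescribed spins. In particular $g^{x,0}\le g^{x,1}$.

For the second, give each site two Poisson clocks of rate one, which propose the values $1$ and $0$, and decide acceptance with independent uniform marks. Processes driven by the same clocks and marks stay ordered, whatever the temperatures. If $X^0$ and $X^1$ are the processes in a box $\Lambda$ with boundary conditions $0$ and $1$, then

$$X^0_\tau\le X_\tau|_\Lambda\le X^1_\tau\tag{9}$$

holds at all times if it holds initially (compare [14]). Unless stated otherwise, both start from $X_0|_\Lambda$. Processes in disjoint boxes are then independent.

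## 4. Estimates for one box

In this section $X$ is the process in a box of $n$ sites with a fixed boundary condition, and $U$ is normalized so that $\min U=0$. The cooling schedule and the initial law are arbitrary. As in [3], the estimates are uniform in the schedule and in the energy. We also need their dependence on $n$.

Let $L_\tau$ be the generator at time $\tau$, and let $w_\tau=e^{-\beta_\tau U}$. For neighbouring configurations, the quantity $w_\tau(\sigma)L_\tau(\sigma,\sigma')=e^{-\beta_\tau(U(\sigma)\vee U(\sigma'))}$ is symmetric.

Fix a time $s$ and a set $G$ of configurations, and put $\phi_\tau(\sigma)=P(X_s\in G\mid X_\tau=\sigma)$. Then $\partial_\tau\phi_\tau=-L_\tau\phi_\tau$. Summing over configurations, we get for $r\le s$

$$\sum w_r\phi_r=\sum w_s\phi_s+\int_{(r,s]}\sum\phi_\tau\,(-dw_\tau).\tag{10}$$

The terminal value $\beta_s$ does not affect $X_s$, so we may always replace it by its left limit.

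The integral in (10) is nonnegative. For the uniform initial law this gives

$$P(X_s=\sigma)\ge2^{-n}e^{-\beta_sU(\sigma)},\tag{11}$$

which is Theorem 5.1 of [3] in continuous time.

**LEMMA 4.1.** *Let $A$ be a set of configurations, and let $\sigma\in A$ satisfy $U(\sigma)\le z$. Suppose that every configuration outside $A$ with a neighbour in $A$ has energy at least $z+H$. Given $X_r=\sigma$, the probability that $X$ leaves $A$ during $[r,s]$ or that $U(X_s)>z$ is at most*

$$\sum_{\xi\in A,\ U(\xi)>z}e^{-\beta_r(U(\xi)-z)}+n2^n\int_r^se^{-\beta_\tau H}d\tau.\tag{12}$$

*The second term can be omitted if $A$ is the whole space.*

PROOF. Here let $\phi_\tau$ be the probability of this event when starting at time $\tau$, with $\phi_\tau=1$ outside $A$. Put $W_\tau=e^{-\beta_\tau(U-z)}$, and let $\Sigma_\tau$ be the sum of $W_\tau$ over $A\cap\{U>z\}$.

In $\sum_AW_\tau L_\tau\phi_\tau$ the terms from edges inside $A$ cancel, so this sum is at most $n2^ne^{-\beta_\tau H}$. Moreover $dW_\tau\ge0$ where $U\le z$, and $dW_\tau\le0$ elsewhere. Hence

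$$d\sum_AW_\tau\phi_\tau\ge d\Sigma_\tau-n2^ne^{-\beta_\tau H}d\tau.$$

At time $s$ we have $\sum_AW_s\phi_s=\Sigma_s$. Integrating shows that $\sum_AW_r\phi_r$ is at most (12). Since $W_r(\sigma)\ge1$, the lemma follows. □

Put

$$\Gamma_H(r,s)=2^n\Big(\int_r^se^{-\beta_\tau H}d\tau\Big)^{-1/2}.\tag{13}$$

**LEMMA 4.2.** *Let $\phi$ be as in (10), and let $r<s$ and $H\ge0$. There is $\tau\in(r,s)$ such that $|\phi_\tau(\sigma)-\phi_\tau(\sigma')|\le\Gamma_H(r,s)$ whenever the height between $\sigma$ and $\sigma'$ is at most $H$.*

PROOF. Let $Z_\tau=\sum w_\tau$, and let $\mathcal D_\tau=-\sum w_\tau\phi_\tau L_\tau\phi_\tau$ be the Dirichlet form. Since $0\le\phi\le1$,

$$d\sum w_\tau\phi_\tau^2\ge dZ_\tau+2\mathcal D_\tau\,d\tau.$$

Thus $2\int_r^s\mathcal D_\tau\,d\tau\le Z_r\le2^n$. So there is a $\tau$ with $2^ne^{\beta_\tau H}\mathcal D_\tau\le\Gamma_H(r,s)^2$. The Cauchy–Schwarz inequality along a self-avoiding path in $\{U\le H\}$ bounds $(\phi_\tau(\sigma)-\phi_\tau(\sigma'))^2$ by $2^ne^{\beta_\tau H}\mathcal D_\tau$. □

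**COROLLARY 4.3.** *If $K\ge\max U$ and $z\ge0$, then*

$$P(U(X_s)>z)\le\sum_{U(\xi)>z}e^{-\beta_r(U(\xi)-z)}+\Gamma_K(r,s).\tag{14}$$

*If the temperature is constant on $[r,s]$, the law of $X_s$ is within $\Gamma_K(r,s)$ of the Gibbs measure in total variation.*

PROOF. For each $G$, some $\phi_\tau$ has oscillation at most $\Gamma_K(r,s)$. This proves the second claim. For the first, take $G=\{U>z\}$ and bound $\phi_\tau$ at the ground state by Lemma 4.1. □

Call the box *two-level with margin $\Delta$* if its two lowest configurations $a$ and $b$ are comparable, with $U(a)=0$ and $U(b)=u>0$, and all other energies are at least $u+\Delta$. Put

$$f(v)=\frac1{1+e^v},\qquad\psi(v)=\ln(1+e^{-v})=-\ln(1-f(v)).$$

**PROPOSITION 4.4.** *Consider a two-level box with margin $\Delta$, and let $H$ be the height between $a$ and $b$. Let $\delta\le1$, and suppose that*

$$P(X_r\notin\{a,b\})\le\delta,\qquad2^ne^{-\beta_r\Delta}\le\delta,\qquad\Gamma_H(r,s)\le\delta.\tag{15}$$

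*Let $\beta^*$ be either $+\infty$ or a positive number with $n2^n(s-r)e^{-\beta^*(H-u)}\le\delta$. Then $P(X_s\notin\{a,b\})\le2\delta$ and, with an absolute constant $C$,*

$$f\big(u(\beta_s\wedge\beta^*)\big)-C\delta\le P(X_s=b)\le f(u\beta_r)+C\delta.\tag{16}$$

PROOF. Lemma 4.1 with $z=u$ gives $P(X_\tau\notin\{a,b\})\le2\delta$ for all $\tau\in[r,s]$.

Choose a site $x$ with $a_x\neq b_x$. Take $G=\{\sigma:\sigma_x=b_x\}$ and $p=P(X_s\in G)$, so that $|p-P(X_s=b)|\le2\delta$. Since $a$ and $b$ are comparable, the monotone coupling gives $\phi_\tau(a)\le\phi_\tau(b)$. Since $p=E\phi_\tau(X_\tau)$, it follows that

$$\phi_\tau(a)-2\delta\le p\le\phi_\tau(b)+2\delta,\qquad r\le\tau\le s.\tag{17}$$

By Lemma 4.2 there is therefore a time $r'\in(r,s)$ at which $\phi_{r'}(a)$ and $\phi_{r'}(b)$ are both within $3\delta$ of $p$.

Apply (10) on $[r',s]$, writing $y_\tau=e^{-\beta_\tau u}$. We have $w_\tau(a)=1$, and the configurations other than $a,b$ have total weight at most $\delta$. Hence

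$$p(1+y_{r'})=y_s+\int_{(r',s]}\phi_\tau(b)(-dy_\tau)+O(\delta).$$

Using $\phi_\tau(b)\le1$ gives $p(1+y_{r'})\le y_{r'}+O(\delta)$. Using (17) gives $p(1+y_s)\ge y_s-O(\delta)$. This proves the upper bound in (16), and the lower bound when $\beta_s\le\beta^*$.

If $\beta_s>\beta^*$, let $s'=\inf\{\tau\ge r:\beta_\tau>\beta^*\}$. The integral of $e^{-\beta_\tau H}$ is at most $1$ on $[s',s]$ and at least $4$ on $[r,s]$. So $s'>r$ and $\Gamma_H(r,s')\le2\delta$. The argument above, applied on $[r,s']$, gives $P(X_{s'}=b)\ge f(u\beta^*)-O(\delta)$.

Since $s-r\ge4$, the condition on $\beta^*$ forces $H>u$. Let $A$ be the connected component of $b$ in $\{U<H\}$. It does not contain $a$. Lemma 4.1 with $z=u$ now gives $P(X_s\ne b\mid X_{s'}=b)\le2\delta$. □

## 5. Soft droplets

We first show that barriers are local.

**LEMMA 5.1.** *In every domain, $B_x$ can be computed using only paths that change no spin outside $D_x$. We have $|\theta_x|\le2d$ and $B_x\le4d|D_x|$. For the actual field, with $\min U=0$, the height between $g^{x,0}$ and $g^{x,1}$ lies in $[B_x,B_x+u_x]$.*

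PROOF. When $h_x=\theta_x$, both $g^{x,0}$ and $g^{x,1}$ are global minimizers. By (8), the map $\sigma\mapsto(\sigma\vee g^{x,0})\wedge g^{x,1}$ then does not increase the energy. It sends paths to paths, which proves the first claim.

In any minimizer, an unconstrained spin with $|h_y|>2d$ is determined by the sign of $h_y$. Hence $|\theta_x|\le2d$, and $|h_y|\le2d$ on $D_x\setminus\{x\}$. So when $h_x=\theta_x$, each flip in $D_x$ changes the energy by at most $4d$.

Finally, restoring the actual field adds either $0$ or $u_x$ to each normalized energy. □

Let $\ell\ge\max(8,2d+1)$, and suppose $M>4\ell+2$. Call $x$ *screened* if, for every $y$ with $|y-x|=\lfloor\ell/2\rfloor$, the ground states of $\Lambda_{\lfloor\ell/4\rfloor}(y)$ with boundary conditions $0$ and $1$ agree at $y$. This event does not depend on $h_x$. Call $x$ *tame* if it is screened and $|h_y|\le\ell$ on $\Lambda_\ell(x)$. By (A1) and (A2), a site fails to be tame with probability at most $Ce^{-c\ell}$.

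**LEMMA 5.2.** *If $x$ is screened, then $D_x\subset\Lambda_{\lfloor\ell/2\rfloor-1}(x)$. Moreover $\theta_x$, $D_x$, $B_x$ and the restrictions of $g^{x,0},g^{x,1}$ to $\Lambda_{\lfloor\ell/2\rfloor}(x)$ are the same in all domains containing $\Lambda_\ell(x)$.*

PROOF. By monotonicity, the values of $g^{x,j}$ on the sphere $|y-x|=\lfloor\ell/2\rfloor$ depend neither on $j$ nor on the domain. Given these values, the minimization outside the sphere does not involve $j$, and the minimization inside does not involve the domain. The claim about $B_x$ follows from Lemma 5.1. □

Thus $(\theta,D,B)$ is well defined on $\mathbb Z^d$, and $|D|$ and $B$ have all moments. So the $\kappa_i$ are finite.

They are also positive. Let $e$ be the first unit vector. With positive probability, $h>2d$ on $\partial\{0,e\}$ and $|h_e+2d-1|<1/2$. In that case $D=\{0,e\}$ and $B=1-|h_e+2d-1|>1/2$.

Next we show that droplets of small gap are isolated. Fix $\varepsilon,\Delta\in(0,1]$. For two sites $x\ne y$ of a domain, let $U_1<U_2<U_3<U_4$ be the four minima of $U$ with $(\sigma_x,\sigma_y)$ prescribed. Call the pair *resonant* if $U_2-U_1\le\varepsilon$ and $U_3-U_1\le\varepsilon+\Delta$. The next lemma is a two-site form of the isolation argument of [15].

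**LEMMA 5.3.** *A given pair is resonant with probability at most $24\|\rho\|_\infty^2\,\varepsilon(\varepsilon+\Delta)$.*

PROOF. Condition on the other fields. The four minima have the form $c_{jk}-jh_x-kh_y$, with $j,k\in\{0,1\}$. For each ordered triple of them, the two differences from the first are an affine function of $(h_x,h_y)$ with determinant $\pm1$. Their joint density is thus at most $\|\rho\|_\infty^2$. □

Put $n=(2\ell+1)^d$ and $K=n(2d+\ell)$. The *two boxes of $x$* are the domains $\Lambda_\ell(x)$ with boundary conditions $0$ and $1$. If $x$ is tame, their normalized energies are at most $K$. A site $x$ of the torus is called:

- *soft* if $u_x\le\varepsilon$;
- *resonant* if one of its boxes contains a resonant pair, or if a pair $(x,y)$ with $|x-y|\le2\ell$ is resonant in the torus;
- a *candidate* if it is tame and soft and $x=\min D_x$;
- a *root* if it is a candidate and is not resonant.

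Let $\mathcal X$ be the set of roots. By Lemma 5.3,

$$\mathbb P(x\text{ is resonant})\le Cn^2\varepsilon(\varepsilon+\Delta).\tag{18}$$

**LEMMA 5.4.** *(a) The boxes of distinct roots are disjoint.*

*(b) Each box of a root $x$ is two-level with margin $\Delta$, with $u=u_x$ and $H\in[B_x,B_x+\varepsilon]$. Its state $a$ agrees with $g$ on $D_x\cup\partial D_x$, and $b$ is obtained from $a$ by reversing $D_x$.*

*(c) Let $y$ be tame, not resonant and not soft. In each box of $y$ there is $z\geq0$ such that all configurations of energy at most $z$ have spin $g_y$ at $y$, and all others have energy at least $z+\min(\varepsilon,\Delta)$.*

*(d) If $y$ is soft and all sites of $\Lambda_\ell(y)$ are tame and not resonant, then $y\in D_x$ for some root $x$.*

PROOF. Any three distinct configurations have distinct restrictions to a suitable pair of sites. Apply this to the three lowest configurations of a box with no resonant pair. If the first excited energy is at most $\varepsilon$, then the second exceeds $\varepsilon+\Delta$. With Lemmas 5.1 and 5.2 this gives (b). It also gives (c): take for $z$ the first excited energy if that is at most $\varepsilon$, and $z=0$ otherwise.

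Now let $x,y$ be soft, with $D_x\ne D_y$. The two droplets cannot both contain both sites, since this would give $u_x=u_y$ and hence $D_x=D_y$. So $g$ and its reversals on $D_x$ and on $D_y$ have distinct restrictions to $\{x,y\}$, and the pair is resonant in the torus. Two roots within distance $2\ell$ therefore have the same droplet and coincide, which is (a).

For (d), let $x=\min D_y$. Then $u_x\le u_y$, so $x$ is soft. Hence $D_x=D_y$ and $x$ is a root. □

Say that $D_x$ is *excited* in $\sigma$ if $\sigma$ differs from $g$ at every site of $D_x$ and agrees with $g$ on $\partial D_x$. Reversing an excited droplet lowers the energy by $u_x$. By (a), the droplets of the roots can be reversed independently of one another. Hence

$$U(\sigma)-U(g)\ge\sum_{x\in\mathcal X}u_x\mathbf 1(D_x\text{ excited}),\qquad\ln\sum_\sigma e^{-(U(\sigma)-U(g))/T}\ge\sum_{x\in\mathcal X}\psi(u_x/T).\tag{19}$$

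**LEMMA 5.5.** *Let $x$ be a root, and let $a^j,b^j$ be the two lowest states of its box with boundary condition $j$. Let $\xi^0\le\xi\le\xi^1$ be random configurations of $\Lambda_\ell(x)$. Suppose that $P(\xi^j\notin\{a^j,b^j\})\le\delta$ and $p^-\le P(\xi^j=b^j)\le p^+$ for $j=0,1$.*

*Then the event $\{\xi^0=b^0,\xi^1=b^1\}$ has probability at least $p^--\delta$, and on it $D_x$ is excited in $\xi$. Moreover $\xi=g$ on $D_x$ with probability at least $1-p^+-2\delta$.*

PROOF. Suppose $g_x=0$, the other case being symmetric. Then $\xi^0=b^0$ and $\xi^1=a^1$ are incompatible. So both configurations are in state $b$ with probability at least $P(\xi^0=b^0)-\delta$, and both are in state $a$ with probability at least $P(\xi^1=a^1)-\delta$. In either case they agree on $D_x\cup\partial D_x$, and $\xi$ agrees with them there. □

It remains to count the candidates. Define $\nu_\ell$ by restricting the expectation in (5) to the event that $0$ is screened and $|h|\le\ell$ on $\Lambda_\ell(0)\setminus\{0\}$. Then $\nu_\ell\le\nu$, and $\nu_\ell\to\nu$ in total variation.

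Integrate over $h_x=\theta_x\pm u$ with the other fields fixed. For $F\ge0$ we get

$$\lambda\,\mathbb E\big[F(\lambda u_x,B_x,|D_x|);\,x\text{ a candidate}\big]=(1+o(1))\int\!\!\int_0^{\lambda\varepsilon}F(v,B,|D|)\,dv\,d\nu_\ell.\tag{20}$$

Here $o(1)\to0$ as $\varepsilon\to0$, uniformly in $F$, $\ell$ and $\lambda$, because $\rho$ is continuous and positive and $|\theta|\le2d$.

We shall apply this to

$$\Phi_1(v,B,|D|)=vf(v/B),\quad\Phi_2(v,B,|D|)=|D|f(v/B),\quad\Phi_3(v,B,|D|)=\psi(v/B),\tag{21}$$

all taken to be zero when $B=0$. Since $\int_0^\infty vf=\int_0^\infty\psi=\pi^2/12$ and $\int_0^\infty f=\ln2$, we have $\kappa_i=\int\!\int_0^\infty\Phi_i\,dv\,d\nu$.

For $0<\eta<1$, we bracket the freezing temperature $B_x/\lambda$ of a droplet by

$$B_x^+=(1+\eta)(B_x+\eta),\qquad B_x^-=(1-\eta)\max(B_x-\eta,0),\qquad T_x^\pm=B_x^\pm/\lambda.\tag{22}$$

If $x$ is a root, $\varepsilon\le\eta$ and $B_x^->0$, then in both of its boxes

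$$t\,e^{-(H-u)/T_x^-}\le t^{-\eta}.\tag{23}$$

So $\beta^*=1/T_x^-$ is admissible in Proposition 4.4 as soon as $n2^nt^{-\eta}\le\delta$.

## 6. A bound for every cooling schedule

We first dispose of the schedules that spend too little time at moderately low temperatures. This is where we need $d\ge2$.

**PROPOSITION 6.1.** *For any $K,\bar\beta,I>0$ there is $c>0$ such that the following holds with $\mathbb P$-probability tending to one as $N\to\infty$. For every cooling schedule, of any length $s$, with*

$$\int_0^se^{-K\beta_\tau}\mathbf 1(\beta_\tau\ge\bar\beta)\,d\tau\le I,\tag{24}$$

*the mean of $U(X_s)-U(g)$, the mean number of wrong spins and $-\ln P(X_s=g)$ are all at least $cN$.*

PROOF. Let $Q$ be a cube of even side $L$, with $L^{d-1}\ge4(K+2)$, and put $q=L^d$. For $y\in Q$, let $k_y$ be the number of neighbours of $y$ outside $Q$. Call $Q$ a *trap* if $h>2d$ on $\partial Q$ and $1/(4q)\le h_y+k_y\le1/(2q)$ on $Q$. This has positive probability. Fix a packing of the torus by order $N$ disjoint translates of $Q\cup\partial Q$. With probability tending to one, it contains at least $c_1N$ traps.

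In a trap with boundary condition $1$,

$$U(\sigma)-U(\mathbf 0)=\operatorname{cut}(\sigma)-\sum_{y\in Q}(h_y+k_y)\sigma_y,$$

where $\operatorname{cut}(\sigma)$ counts the edges inside $Q$ with unequal ends. It follows that $g=1$ on $Q\cup\partial Q$.

If exactly half the spins equal $1$, then $\operatorname{cut}(\sigma)\ge L^{d-1}/4$. To see this, join each $1$ to each $0$ by changing the coordinates in order. This gives $q^2/4$ lattice paths, and each edge is used at most $L^{d+1}$ times.

Choose $\beta'\ge\bar\beta$ so large that $2^qe^{-\beta'/2}+q2^qe^{-\beta'}I\le1/2$. Let $r$ be the first time at which $\beta\ge\beta'$, or $r=s$ if there is none. Let $X^1$ be the process in the trap with boundary condition $1$. By (11), $P(X^1_r=\mathbf 0)\ge2^{-q}e^{-\beta'/2}$.

If $r<s$, apply Lemma 4.1 with $z=U(\mathbf 0)$, $H=K+1$ and $A$ the set of configurations with fewer than $q/2$ ones. Every other element of $A$ has energy at least $z+1/2$. By (24), $P(X^1_s=\mathbf 0\mid X^1_r=\mathbf 0)\ge1/2$.

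The events $\{X^1_s=\mathbf 0\}$ thus have probability bounded below, and they are independent for distinct traps. By (9), each forces $X_s=0$ on its cube. Raising the spins of $\partial Q$, and then those of $Q$, lowers the energy of $X_s$ by at least $1/4$ for each such cube. The three bounds follow. □

For $B_*\ge0$, put $\kappa_i(B_*)=\int\!\int_0^\infty\Phi_i(v,B\vee B_*,|D|)\,dv\,d\nu$. Then $\kappa_i(0)=\kappa_i$, and $\kappa_i(B_*)\to\infty$ as $B_*\to\infty$.

**THEOREM 6.2.** *Fix $B_*\ge0$, and let $t\to\infty$ and $N/\lambda\to\infty$. For $i=1,2,3$, the infimum of $R_i$ over the cooling schedules of length at most $t$ with final temperature at least $B_*/\lambda$ is at least $\kappa_i(B_*)-o(1)$, where $o(1)\to0$ in probability.*

PROOF. Fix $\ell$, $v_0>0$ and $\eta,\Delta,\delta\in(0,1)$, and take $\varepsilon=v_0/\lambda$. Choose $\bar\beta$ with $2^ne^{-\bar\beta\Delta}\le\delta/2$, and let $I=8\cdot4^n/\delta^2$. By Proposition 6.1, with probability tending to one, all schedules satisfying (24) have $R_i\ge c\lambda$.

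Consider any other schedule, of length $s$. There are times $r_0<r<s$ such that $\beta_{r_0}\ge\bar\beta$ and both $\Gamma_K(r_0,r)$ and $\Gamma_K(r,s)$ are at most $\delta/2$. Let $x$ be a root. Corollary 4.3 on $[r_0,r]$, with $z=u_x$, shows that (15) holds in both boxes of $x$.

For large $t$, apply Proposition 4.4 with $\beta^*=1/T_x^-$, and then Lemma 5.5. The event that both box processes end in state $b$ has probability at least

$$f\big(\lambda u_x/(B_x^-\vee B_*)\big)-C\delta.$$

This event implies that $D_x$ is excited in $X_s$. The events for distinct roots are independent, by Lemma 5.4(a). Using (19) for $i=1$ and independence for $i=3$, we obtain in all three cases

$$R_i\ge\frac\lambda N\sum_{x\in\mathcal X}\Big[\Phi_i(\lambda u_x,B_x^-\vee B_*,|D_x|)-C'\delta\Big].\tag{25}$$

Here $C'$ depends only on $n$ and $v_0$. The right side does not depend on the schedule.

Extend the sum in (25) to all candidates. Its terms are bounded, each is nonzero with probability $O(1/\lambda)$, and the term at $x$ depends only on the field in $\Lambda_\ell(x)$. The extended expression therefore has variance $O(\lambda/N)$. By (20), it converges in probability to

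$$\int\!\!\int_0^{v_0}\Big[\Phi_i(v,B^-\vee B_*,|D|)-C'\delta\Big]dv\,d\nu_\ell.$$

By (18), for large $t$ the extension changes the right side of (25) by at most $C''\Delta$ in $L^1(\mathbb P)$, with $C''$ independent of $\Delta$ and $\delta$. We conclude by letting $\Delta,\delta\to0$, then $\ell\to\infty$, and finally $v_0\to\infty$ and $\eta\to0$. □

## 7. Optimality of exponential schedules

In Sections 7 and 8 we use the schedule (3), with $t\to\infty$ and $N/\lambda\to\infty$. We normalize the energy of the torus by $U(g)=0$. Take

$$\ell=\lceil(\ln\lambda)^2\rceil,\qquad\varepsilon=\Delta=\lambda^{-0.8},\qquad\eta=\lambda^{-1/2}.\tag{26}$$

Then $n$ and $K$ are bounded by powers of $\ln\lambda$, and $\chi-1=O(\lambda^{-1}\ln\lambda)$. From now on $\delta$ denotes a deterministic quantity that is *negligible*, meaning $O(\lambda^{-C})$ for every $C$. It may change from line to line.

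Let $k_0$ be the first index with $T_{k_0-1}\le\lambda^{-0.9}$. Put $T_\circ=T_{k_0}\sim\lambda^{-0.9}$. Let $\pi$ and $Z$ be the Gibbs measure and the partition function of the torus at temperature $T_\circ$.

From stage $k_0-1$ on, $2^ne^{-\varepsilon/T_k}$ is negligible. So is $\Gamma_K$ over stage $k_0-1$, since $K/T_\circ=o(\lambda)$. For large $t$, every root satisfies $T_m<T_x^+<T_\circ/\chi$.

Call $y$ *exceptional* if $\Lambda_\ell(y)$ contains a site that is resonant or not tame, and let $N_{\rm ex}$ be the number of exceptional sites. By (18) and (20),

$$\mathbb EN_{\rm ex}\le N\lambda^{-1.6+o(1)},\qquad\mathbb E|\mathcal X|\le CN\lambda^{-0.8}.\tag{27}$$

Let $\mu_k$ be the law of $X$ at the end of stage $k$, and let $S$ denote Shannon entropy. The entropy of a Bernoulli law with parameter $f(v)$ is $\Psi(v)=\psi(v)+vf(v)$. Put $q_x=f(u_x/T_x^+)-f(u_x/T_x^-)$.

**LEMMA 7.1.** *For $k_0\le k\le m$,*

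$$S(\mu_k)\le\sum_{x\in\mathcal X}\Big[\Psi\Big(\frac{u_x}{T_k\vee T_x^+}\Big)+3|D_x|\sqrt{q_x}\,\mathbf 1(T_k<T_x^+)\Big]+N_{\rm ex}+N\delta.\tag{28}$$

*The mean number of wrong spins at time $t$ is at most*

$$\sum_{x\in\mathcal X}|D_x|f(u_x/T_x^+)+N_{\rm ex}+N\delta.\tag{29}$$

PROOF. Let $y$ be a site that is not exceptional and lies in the droplet of no root. By Lemma 5.4(d) it is not soft. By Lemma 5.4(c), Corollary 4.3 and (9), its spin at the end of stage $k$ differs from $g_y$ with negligible probability.

Now let $x$ be a root. Let $j$ be the smaller of $k$ and the first index whose temperature is at most $T_x^+$. Then $j\ge k_0$ and $T_x^+/\chi\le T_j\le T_k\vee T_x^+$. Let $r$ be the beginning of stage $j$, and $s$ the end of stage $k$. In each box of $x$, for large $t$,

$$H/T_j\le\chi\lambda/(1+\eta)\le\lambda-\sqrt\lambda/2.\tag{30}$$

So $\Gamma_H(r,s)$ is negligible. Corollary 4.3, applied from the beginning of stage $k_0-1$, shows that (15) holds with a negligible $\delta$.

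Put $p^\pm=f(u_x/(T_k\vee T_x^\pm))$. By (23), Proposition 4.4 and Lemma 5.5, the droplet $D_x$ is excited with probability at least $p^--\delta$. It agrees with $g$ with probability at least $1-p^+-\delta$. For $k=m$ this gives (29).

The law of the spins in $D_x$ is therefore within $p^+-p^-+\delta$, in total variation, of a two-point law with weights $p^+$ and $1-p^+$. Also $p^+-p^-\le q_x\mathbf 1(T_k<T_x^+)$.

A Bernoulli law with parameter $q$ has entropy at most $2\sqrt q$. By Fano's inequality, two laws on $\{0,1\}^{D_x}$ at distance $q$ thus have entropies differing by at most $3|D_x|\sqrt q$. Subadditivity of entropy, over the droplets and the remaining sites, gives (28). □

We also need to know that the system is very close to equilibrium at stage $k_0$. Run the coupled torus processes from $\mathbf 0$ and $\mathbf 1$ at temperature $T_\circ$ for half a stage. Let $\gamma_x$ be the probability that they then disagree at $x$. By monotonicity, $\gamma_x$ bounds the probability of disagreement for any two initial states.

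**LEMMA 7.2.** *$\mathbb E\gamma_x$ is negligible.*

PROOF. Consider the spheres of centre $x$ and radii $3\ell j$, for $1\le j\le(\ell-1)/3$. By Lemma 5.2, the events that these spheres contain a tame soft site are independent. Each has probability at most $C\ell^{2d}\varepsilon\le\lambda^{-1/2}$. So outside an event of negligible probability, all sites of $\Lambda=\Lambda_{\ell^2}(x)$ are tame and one of the spheres has no soft site.

Give $\Lambda$ either boundary condition $0$ or $1$. By Lemma 5.2, every configuration that differs from $g$ on this sphere has normalized energy greater than $\varepsilon$. These configurations have total Gibbs probability at most $2^{|\Lambda|}e^{-\varepsilon/T_\circ}$, which is negligible. By the spatial Markov property, the two Gibbs measures give the spin at $x$ the same mean, up to $\delta$.

The size of $\Lambda$ and its normalized energies are bounded by powers of $\ln\lambda$. By Corollary 4.3, after half a stage both processes in $\Lambda$ are within $\delta$ of their Gibbs measures. Start them from $\mathbf 0$ and $\mathbf 1$ respectively. By (9), $\gamma_x$ is at most the difference of their means at $x$. □

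**THEOREM 7.3.** *For the exponential schedule, $\limsup\mathbb ER_i\le\kappa_i$ for $i=1,2$.*

PROOF. For $i=2$, combine (29), (27) and (20), and use dominated convergence.

For $i=1$, let $F_k=\mu_k(U)-T_kS(\mu_k)$. At constant temperature the relative entropy with respect to the Gibbs measure does not increase, and so neither does the free energy. Hence $F_{k+1}\le F_k+(T_k-T_{k+1})S(\mu_k)$. With the convention $T_{m+1}=0$, we get

$$\mu_m(U)\le F_{k_0}+\sum_{k=k_0}^m(T_k-T_{k+1})S(\mu_k).\tag{31}$$

The laws $\mu_{k_0}$ and $\pi$ have a coupling that disagrees at each site $x$ with probability at most $\gamma_x$. Their mean energies thus differ by at most $\sum_x(2d+|h_x|)\gamma_x$. Their entropies differ by at most the entropy of the disagreement set, which is at most $\sum_x2\sqrt{\gamma_x}$. The free energy of $\pi$ is $-T_\circ\ln Z$. So Lemma 7.2, the Cauchy–Schwarz inequality and (19) give

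$$\mathbb EF_{k_0}\le-\mathbb E\sum_{x\in\mathcal X}T_\circ\psi(u_x/T_\circ)+N\delta.\tag{32}$$

Insert (28) in (31). For each root, the function $T\mapsto\Psi(u_x/(T\vee T_x^+))$ is nondecreasing and bounded by $\ln2$. Its Riemann sum therefore exceeds its integral over $[0,T_\circ]$ by at most the mesh, which is $\lambda^{-1.9+o(1)}$.

The derivative of $T\psi(u/T)$ in $T$ is $\Psi(u/T)$. This gives the identity

$$-T_\circ\psi\Big(\frac{u}{T_\circ}\Big)+\int_0^{T_\circ}\Psi\Big(\frac{u}{T\vee T^+}\Big)dT=T^+\Psi\Big(\frac u{T^+}\Big)-T^+\psi\Big(\frac u{T^+}\Big)=uf\Big(\frac u{T^+}\Big).\tag{33}$$

Together with (27), we obtain

$$\mathbb E\mu_m(U)\le\mathbb E\sum_{x\in\mathcal X}\Big[u_xf(u_x/T_x^+)+3|D_x|T_x^+\sqrt{q_x}\Big]+N\lambda^{-2.5+o(1)}.$$

By (20),

$$\mathbb ER_1\le(1+o(1))\int\!\!\int_0^\infty\Big[vf(v/B^+)+3|D|B^+\sqrt{f(v/B^+)-f(v/B^-)}\Big]dv\,d\nu+o(1).$$

As $\eta\to0$ the integrand tends to $\Phi_1$. It is bounded by the integrable function $(v+6|D|(B+1))e^{-v/(4B+4)}$. Dominated convergence ends the proof. □

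## 8. The probability of the exact minimum

The time reversal identity below is that of Jarzynski [12] and Crooks [5]. What we add is that Jensen's inequality, applied to it, loses nothing at first order.

**THEOREM 8.1.** *Suppose also that $N$ is bounded by a power of $\lambda$. There are nonnegative functions $W$ of the field, with $\limsup\mathbb EW\le\kappa_3$, such that the exponential schedule satisfies $R_3\le W$ with probability tending to one.*

PROOF. By Lemma 7.2, $\sum_x\gamma_x\le1/2$ with probability tending to one. We work on this event.

Let $J$ be the transition kernel over half of stage $k_0$. Any two of its rows are within $1/2$ in total variation. By reversibility and the Cauchy–Schwarz inequality,

$$\frac{J^2(\sigma,\sigma')}{\pi(\sigma')}=\sum_\xi\frac{J(\sigma,\xi)J(\sigma',\xi)}{\pi(\xi)}\ge\Big(\sum_\xi J(\sigma,\xi)\wedge J(\sigma',\xi)\Big)^2\ge\frac14.$$

Thus $\mu_{k_0}\ge\pi/4$ pointwise.

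Let $J_k$ be the kernel of stage $k$, and put $c_k=1/T_k-1/T_{k-1}$. Define the heated chain by $Y_{m+1}=g$, drawing $Y_k$ from $J_k(Y_{k+1},\cdot)$ for $k=m,\dots,k_0+1$. Reversibility gives

$$e^{-U(\sigma)/T_{k-1}}J_k(\sigma,\sigma')=e^{c_kU(\sigma)}J_k(\sigma',\sigma)\,e^{-U(\sigma')/T_k}.$$

Multiplying these identities along a trajectory and summing, we get

$$(\pi J_{k_0+1}\cdots J_m)(g)=\frac1Z\,E\exp\sum_{k>k_0}c_kU(Y_k).$$

By Jensen's inequality,

$$-\ln P(X_t=g)\le\ln4+\ln Z-\sum_{k>k_0}c_k\,EU(Y_k).\tag{34}$$

We first bound $\ln Z=S(\pi)-\pi(U)/T_\circ$. In each box, $\pi$ lies stochastically between the Gibbs measures with boundary conditions $0$ and $1$. For a root, these give mass $f(u_x/T_\circ)+O(\delta)$ to $b$, and mass at most $\delta$ to the complement of $\{a,b\}$.

By Lemmas 5.4 and 5.5, exactly as in Lemma 7.1,

$$S(\pi)\le\sum_{x\in\mathcal X}\Psi(u_x/T_\circ)+N_{\rm ex}+N\delta.$$

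By (19) we also have $\pi(U)\ge\sum_{\mathcal X}u_xf(u_x/T_\circ)-N\delta$. Hence

$$\ln Z\le\sum_{x\in\mathcal X}\psi(u_x/T_\circ)+N_{\rm ex}+N\delta.\tag{35}$$

We now bound the energy of the heated chain from below. In the two boxes of a root $x$, start the heated processes from $a^0$ and $a^1$. These states enclose the restriction of $g$, so (9) holds.

During stage $k$, the law of each box process is at most $e^{-U/T_k}$ pointwise, where $U$ is the normalized energy of the box. Indeed this is true initially, it is preserved at constant temperature, and the bound increases upon heating. So at the start of stage $k$ each box process lies in $\{a,b\}$, up to a negligible probability.

If $T_k\ge T_x^+$, then (30) holds with $j=k$. Proposition 4.4 therefore applies to this single stage, with $\beta^*=\infty$. By Lemma 5.5 and (19),

$$EU(Y_k)\ge\sum_{x\in\mathcal X}u_xf(u_x/T_k)\mathbf 1(T_k\ge T_x^+)-N\delta.\tag{36}$$

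The function $f=-\psi'$ is decreasing, $vf(v)\le1$, and $c_k=\chi^{-1}(\chi/T_k-1/T_k)$. So for each root,

$$\sum_{k>k_0,\ T_k\ge T^+}c_k\,uf(u/T_k)\ge\frac1\chi\int_{\chi/T_\circ}^{1/T^+}uf(\beta u)\,d\beta\ge\psi\Big(\frac u{T_\circ}\Big)-\psi\Big(\frac u{T^+}\Big)-2(\chi-1).$$

Combining this with (34)–(36), we find $R_3\le W$, where

$$W=\frac\lambda N\Big(\ln4+\sum_{x\in\mathcal X}\psi(u_x/T_x^+)+2(\chi-1)|\mathcal X|+N_{\rm ex}+N\delta\Big).$$

By (20), (27) and dominated convergence, $\limsup\mathbb EW\le\kappa_3$. □

PROOF OF THEOREM 3.1. We saw in Section 5 that $0<\kappa_i<\infty$. For $i=3$ take $W$ from Theorem 8.1. For $i=1,2$ let $W$ be the value of $R_i$ for the exponential schedule.

In each case $W\ge0$ and $\limsup\mathbb EW\le\kappa_i$. By Theorem 6.2 with $B_*=0$, both quantities in the statement lie between $\kappa_i-o(1)$ and $W$, with probability tending to one. Hence $\mathbb E(\kappa_i-W)^+\to0$, and therefore $\mathbb E|W-\kappa_i|\to0$. □

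## 9. Restarts, constant temperatures and nontriangular schedules

PROOF OF THEOREM 3.2. Take $\lambda=\sqrt{\kappa_3N}$. By Theorem 3.1, for the exponential schedule the logarithm of the ratio in (7) is

$$\lambda+(\kappa_3+o(1))N/\lambda=(2\sqrt{\kappa_3}+o(1))\sqrt N.$$

For the converse, fix $\alpha>0$ and an integer $j_0$ with $j_0\alpha\ge2\sqrt{\kappa_3}$. Apply Theorem 6.2 at the finitely many horizons $t_j=e^{j\alpha\sqrt N}$, $1\le j\le j_0$. A run longer than $t_{j_0}$ already costs at least $e^{2\sqrt{\kappa_3N}}$.

For any other run, let $j$ be the least index with $s\le t_j$. The logarithm of the ratio in (7), divided by $\sqrt N$, is at least

$$(j-1)\alpha+\frac{\kappa_3}{j\alpha}-o(1)\ge2\sqrt{\kappa_3}-\alpha-o(1),$$

uniformly in the schedule. Let $\alpha\to0$. □

PROOF OF THEOREM 3.3. (a) Fix $B_*>0$. At temperatures $T\ge B_*/\lambda$, Theorem 6.2 gives $R_i\ge\kappa_i(B_*)-o(1)$. At lower temperatures $te^{-B_*/T}\le1$, so Proposition 6.1 gives $R_i\ge c\lambda$. Let $B_*\to\infty$.

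(b) The total jump rate is at most $N$. So after reaching $g$, the process stays there for a time $1/N$ with probability at least $1/e$. The probability of a visit before time $e^{\alpha\sqrt N}$ is therefore at most $eN\int_0^tP(X_s=g)\,ds$, where $t=e^{\alpha\sqrt N}+1$.

By (a) with $i=3$, with probability tending to one, $P(X_s=g)\le e^{-3\alpha\sqrt N}$ for all $s\le t$ and all constant temperatures. This proves (b).

(c) Suppose that $\beta_t/\ln t\to0$ along some sequence. Along it, Theorem 6.2 applies for every $B_*$, and $R_i\to\infty$. If there is no such sequence, then $\int_0^\infty e^{-K\beta_\tau}d\tau<\infty$ for some $K$, and Proposition 6.1 applies. □

## Conclusion

On a fixed landscape, the best rate of annealing is set by the single most difficult well. In a large random field model satisfying (A1) and (A2), it is set by all the droplets of small gap, and the measure $\nu$ takes the place of the difficulty. A residual energy $\epsilon$ per site requires $\exp((1+o(1))\sqrt{\kappa_1/\epsilon})$ sweeps, and the exponential schedule achieves this without any knowledge of the field or of its law. In this setting the schedule is optimal up to a factor $1+o(1)$ on the error, and some dependence on the horizon is necessary for that.

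The results do not cover schedules that reheat, or the ordered phase in dimension $d\ge3$, where (A2) fails and Huse and Fisher predict the slower rate $1/\ln t$. Nor do they cover spin glasses. For these, the free energy inequality (31) and the time reversal identity remain valid, but the comparison (9) with finite boxes has to be replaced.
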